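# Exact recovery in hypergraphs under non-uniform censoring: a computational gap and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a censored hypergraph, the status of most hyperedges is missing. If all hyperedges are revealed with the same probability, two communities can be recovered in polynomial time whenever they can be recovered at all. We study revealing probabilities that vary from one hyperedge to another. First, we show that the censoring pattern alone can create a computational gap. Assuming exponential hardness of noisy 3-XOR, for every large fixed hyperedge size there are patterns for which exact recovery is possible with a polynomial surplus of data, but takes exponential time even without noise. Second, we show that such a gap requires concentrated codegrees. For every hyperedge size $m\ge3$ and every pattern with diffuse codegrees, the threshold for exact recovery is the connectivity threshold of an explicit random hypergraph, and a polynomial-time algorithm attains it.

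## 1 Introduction

Many network data sets record interactions among groups of nodes, and a basic task is to find the communities behind these interactions. Usually only part of the network is observed. For censored graphs, exact recovery of two communities was studied in [1, 2]. For censored hypergraphs, the threshold was found by Ahn, Lee and Suh [3] for symmetric noise. Yuan, Zhao and Zhao [4] treated general noise and gave a polynomial-time algorithm. Related results for uncensored hypergraphs appear in [5, 6, 7].

These sharp thresholds assume that all hyperedges are equally likely to be observed. The causes of missingness that motivate [4], such as non-response and measurement cost, rarely act uniformly. For graphs with a general measurement pattern, [1, 8] give necessary conditions and sufficient conditions, and [9] gives sharp results for rings and grids. Comparisons between noisy observation and random erasure appear in [10, 11, 12]. We know of no sharp result for general hypergraph patterns.

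In this paper we ask whether efficient recovery at the information-theoretic limit survives non-uniform censoring. Under an average-case hardness assumption, it does not. Computational gaps are already expected for parity-type measurements, which carry no pairwise signal [13]. Here the measurement is assortative, the labels are uniformly random, and the pattern is known and independent of the labels. We then give a local condition on the pattern under which the gap disappears and the threshold is explicit.

### 1.1 The model

For an $m$-subset $e$ of $[n]$ and $x\in\{\pm1\}^n$, let $\mathbb 1_e(x)$ indicate that $x$ is constant on $e$. A *censoring pattern* is an array $\alpha=(\alpha_e)$ with entries in $[0,1]$.

**Definition 1.1.** In the model $\mathcal H_m(n,p,q,\alpha)$, the label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, the entries $A_e$ are independent. With probability $1-\alpha_e$ we have $A_e=*$. Otherwise $A_e$ is Bernoulli($p$) if $\mathbb 1_e(\sigma)=1$ and Bernoulli($q$) if not.

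Unless stated otherwise, $m\ge3$ and $0<q<p<1$ are fixed, and $p,q,\alpha$ are known. An estimator achieves *exact recovery* if it equals $\pm\sigma$ with probability $1-o(1)$. For a set $T$ of nodes, let $\alpha(T)=\sum_{e\supseteq T}\alpha_e$.

**Definition 1.2.** A pattern is *diffuse* if, for all distinct $i,j,l$,
$$\alpha(\{i,j,l\})\le \alpha(\{i,j\})/(\log n)^{3m}.$$

Thus the hyperedges through a pair must not concentrate on one third node. No regularity or expansion is required. The uniform pattern of [4] is diffuse. So is the pattern that places the nodes on a circle and samples uniformly among sets lying in an arc of $n^{0.01}$ nodes.

### 1.2 Summary of main results

Define
$$h=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad a_e=-\log(1-h\alpha_e),\qquad \omega_e=2^{2-m}a_e .$$
For $\emptyset\ne S\subsetneq[n]$, let $\partial S$ be the set of hyperedges meeting both $S$ and its complement. Write $\omega(F)=\sum_{e\in F}\omega_e$ and $\lambda=\min_S\omega(\partial S)$. Let $\mathbb G_s$ contain each $e$ independently with probability $1-e^{-s\omega_e}$, and put
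$$s_n=\inf\{s:\ \mathbb P(\mathbb G_s\text{ is connected})\ge 1/2\}.$$

**Table 1.** Regions for exact recovery.

| Pattern | Exact recovery |
|---|---|
| (a) Certain non-diffuse patterns, $m\ge m_0$ | Possible, but conditionally needs time $2^{\Omega(n)}$ |
| (b) Diffuse, with $\lambda\not\to\infty$ or $\liminf s_n>1$ | Impossible |
| (c) Diffuse, with $\lambda\to\infty$ and $\limsup s_n<1$ | Possible in polynomial time |

We write "whp" for "with probability $1-o(1)$", and $x^S$ for $x$ with the signs in $S$ flipped. The letters $c,C$ denote positive constants that may change from line to line. Note that $a_e\asymp\omega_e\asymp\alpha_e$.

## 2 Main Results

### 2.1 A computational gap

In the noisy 3-XOR problem with parameter $C$, a secret $s\in\mathbb F_2^k$ is uniform. One observes $Ck$ equations $s_i+s_j+s_l=b$ with independent uniform indices. Each right-hand side is flipped independently with probability $1/C$.

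**Hypothesis X.** There is an integer $a\geq1$ such that the following holds for all large $C$, with $\delta=C^{-a}$. No randomized algorithm running in time $2^{\delta k}$ finds 99% of the bits of $s$ with probability at least $2^{-\delta k}$ for infinitely many $k$.

This is an exponential search form of the assumptions of Feige [14] and Alekhnovich [15]; see [16] for related exponential assumptions. The polynomial dependence on $C$ is consistent with the sum-of-squares degree lower bound $\Omega(k/(C^2\log C))$ for refutation [17].

**Theorem 2.1.** *Assume Hypothesis X. There is $m_0$ such that, for each fixed $m\ge m_0$, there are $c>0$ and a polynomial-time samplable random $m$-uniform hypergraph $G$ on $[n]$, independent of $\sigma$, with the following properties.*

*(a) Exact recovery is possible for the pattern $\alpha_e=\frac{\log^2n}{n}\mathbb 1[e\in G]$.*

*(b) For the pattern $\alpha_e=\mathbb 1[e\in G]$, every algorithm running in time $2^{cn}$ outputs $\pm\sigma$ with probability $o(1)$. This remains true for $p=1$, $q=0$.*

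The probabilities include the choice of $G$, and the hypothesis is used only in (b). Part (b) has no analogue for graphs, where noiseless recovery amounts to following a spanning tree.

### 2.2 Sharp threshold for diffuse patterns

**Theorem 2.2.** *Let $m\ge3$ and let $\alpha$ be diffuse. If $\lambda\not\to\infty$, exact recovery is impossible. If $\lambda\to\infty$ and $\liminf s_n>1$, every estimator equals $\pm\sigma$ with probability $o(1)$.*

For $\alpha_e=t\log n/n^{m-1}$, the classical connectivity threshold gives $s_n\to 2^{m-1}(m-1)!/(2ht)$. Hence the boundary $s_n=1$ is the boundary $t=I_m(p,q)$ of [4]. For general patterns the critical cuts need not be single nodes, so the threshold is not a condition on degrees.

### 2.3 Efficient algorithm for diffuse patterns

The algorithm maintains groups of nodes whose relative labels are known, and merges two groups at a time.

> **Algorithm 1.**
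>
> **Step 1: splitting.** Convert $A$ into independent main, validation and reserve samples (Section 5.1). Start from singleton groups.
>
> **Step 2: merging.** While more than $\min(\log n,\sqrt\lambda)$ groups remain, decompose the graph of groups into pieces (Section 5.4). Merge two groups by the first case of Section 5.5 that applies.
>
> **Step 3: completion.** Find the signs of the remaining groups by exhaustive search.

**Theorem 2.3.** *Let $m\ge3$, let $\alpha$ be diffuse, and fix $\delta\in(0,1/4)$. If $\lambda\to\infty$ and $s_n\le1-4\delta$, then Algorithm 1 achieves exact recovery in time $n^{C(m,p,q,\delta)}$.*

Both $m_0$ and the exponent of the running time are very large. We do not determine whether a gap occurs for non-diffuse patterns with small $m$.

## 3 Proof of Theorem 2.1

Random labels make many hyperedges monochromatic, and these expose their nodes. We build gadgets on $O(t)$ nodes that expose almost nothing with probability of order $t^{-1/2}$. Since a gadget can have order $t$ neighbors, the quiet gadgets percolate. On them we place a Tanner-type code [18] that has a unique solution and hides noisy 3-XOR.

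### 3.1 Tests

A *test* is a nonempty set of at most $m-1$ nodes. Its *outcome* is $+$ if all its labels are $+1$, $-$ if all are $-1$, and $0$ otherwise. Take a family of tests on at most $n/2$ nodes, and call the other nodes the *pool*. Let $G$ consist of all $m$-sets $S\cup T$, where $S$ is a test or empty and $T$ lies in the pool.

Under pattern (a), the pool is recovered whp by Theorem 2.3, up to a global sign. Whp each test has at least $cn$ completions $T$ that are all $+1$, and at least $cn$ that are all $-1$. By the Chernoff bound, all outcomes are then learned whp. Conversely, given the outcomes, one can draw the pool labels and simulate $A$ for any $p,q$.

It therefore suffices to construct tests whose outcomes determine the labels but are hard to invert.

**Lemma 3.1.** *Let $X$ be a set of $2u$ nodes. Let $Q$ be a set of labelings of $X$ with sum zero such that $Q=-Q$. There are tests of size at most $u+1$ whose outcomes are all $0$ if $\sigma_X\in Q$. If $\sigma_X\notin Q$, the outcomes are not all $0$ and determine $\sigma_X$.*

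*Proof.* Test all $(u+1)$-subsets, and all $u$-subsets that are not the plus set of a member of $Q$. If $\sigma_X$ has nonzero sum, its majority class is the union of the monochromatic $(u+1)$-subsets. If it has sum zero and is not in $Q$, its plus set is the only test with outcome $+$. If it is in $Q$, no test is monochromatic. ∎

### 3.2 The construction

Fix a large integer $\nu$ and put
$$\mu=\nu^5,\qquad r=\mu-\nu^3,\qquad B=256\,\nu^{6a+5},\qquad \varepsilon=B^{-4}.$$
Let $\Xi$ be the set of vectors in $\{\pm1\}^B$ with exactly $B/256$ entries $-1$. We also regard these as vectors of weight $B/256$ in $\mathbb F_2^B$. For a small power of two $\theta_0$, put
$$\theta=\theta_0|\Xi|2^{-B},\qquad t=\lceil 2\nu B/(\theta\varepsilon)\rceil .$$

For each odd $w$ with $|w|\le\sqrt t+B+1$, at least a fraction $c/\sqrt t$ of $\{\pm1\}^{2t+1}$ has sum $-w$. Since $t=O(1/\theta_0)$, we can fix $\theta_0$ so small that $2^{r+B}\theta_0\le c/\sqrt t$. Hence we can choose disjoint sets $U(w,f)$, $f\in\mathbb F_2^{r+B}$, each of density exactly $\theta_0$ and consisting of vectors with sum $-w$.

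**The graph.** Take $\lfloor N/\theta\rfloor$ *variable sites* and $\lfloor\nu^4N/(B\theta)\rfloor$ *block sites*. Each block site contains $B$ *checks*. Join each variable site to each check by an independent Poisson($2\nu/N$) number of edges. Every site has mean degree at most $\varepsilon t$. Give each edge $g$ an independent uniform nonzero column $h_g\in\mathbb F_2^r$.

**The nodes.** Each edge owns two nodes, which form a test. The edge is *live* if their labels differ. It then carries a bit $x_g$, read from its first label.

Each site owns a reference node, $B$ noise nodes and $2t+1$ padding nodes. The reference and padding nodes are tested singly. Let $y,\xi,u$ be the labels of the site's edge nodes, noise nodes and padding nodes, each multiplied by the reference label. The *output* $f$ of the site is
$$\Big(\sum_g x_gh_g,\ \xi\Big)\ \text{ at a variable site},\qquad \Big(0,\ \big(\xi_c+\textstyle\sum_{g\text{ at }c}x_g\big)_{c\le B}\Big)\ \text{ at a block site}.$$
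The sums run over live edges, and the bits are read from $y$. Reading them from the original labels changes $f$ by a known vector, so we ignore this distinction.

**The remaining tests.** A site is *regular* if its degree is at most $t$ and $|\sum y|\le\sqrt t$. Let $Q$ be the set of labelings of all the site's nodes, including its edge nodes, for which
$$\text{the site is regular},\qquad \xi\in\Xi,\qquad u\in U\big(1+\textstyle\sum y+\sum\xi,\ f\big).$$
These labelings have sum zero, and $Q=-Q$. If the degree is at most $t$, add the tests of Lemma 3.1. Otherwise test all these nodes singly. Finally, test singly the nodes of each edge on a cycle of length at most $L=\log\log N$ in the multigraph of sites.

All tests have size less than $m_0=2t+B+4$. Take $N=\lfloor c_0n\rfloor$ with $c_0$ small, so that whp at most $n/2$ nodes are used. If this fails, let $G$ be empty.

**The core.** Call a regular site *active* if its labeling lies in $Q$. Declare an irregular site active by an auxiliary coin of probability $\theta$, and give it an auxiliary uniform $\xi\in\Xi$. All sets $U(w,f)$ have the same density. Hence, given the graph, the columns and the edge labels, sites are active independently with probability $\theta$, and active sites have independent uniform $\xi\in\Xi$.

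A *core edge* is a live edge between two active sites. Whp there are $k=(1+o(1))N$ active variable sites and $M=(1+o(1))\nu^4N$ checks in active blocks. Each such pair is joined by Poisson($\nu/N$) core edges. Let $H_v$ be the matrix whose columns are the $h_g$ of the core edges at $v$.

### 3.3 Proof of part (a)

Suppose a second labeling has the same outcomes as the true one. Inactive and irregular sites expose all their nodes. At every other site the padding reveals $f$. So the two labelings differ only in core bits and noise vectors, and they coincide if their core bits do.

Let $z\neq0$ be the difference of the core bits, with weight $j$. Then:

1. $H_vz_v=0$ at each active variable site.
2. In each active block, adding the check parities of $z$ to $\xi$ preserves its weight.

By (2), each block meets an even number of edges of $z$, so $j$ is even. By (1), no variable site meets exactly one. Thus $z$ contains a cycle. Edges on short cycles are exposed, so $j>L$.

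Let $\mathcal N_j$ count the vectors of weight $j$ satisfying (1). Two or more columns sum to zero with probability at most $2^{1-r}$. Core degrees of variable sites are Poisson with mean $\mu'=(1+o(1))\mu$. Therefore, for $0<x\le1/2$ and $\varepsilon_0=e^{-\mu/10}$,
$$\sum_j x^j\,\mathbb E\mathcal N_j\le\big(1+2^{-r}(\mu'x)^2e^{\mu'x}\big)^k\le \exp(\varepsilon_0x^2k).\tag{3.1}$$
Given the matrices $H_v$, the core edges choose their checks independently and uniformly. We treat three ranges of $j$.

*Small $j$.* Let $L<j\le\sqrt{\varepsilon_0}\,k/4$. The $j$ edges must pair up within blocks, which has probability at most $(jB/M)^{j/2}$. Take $x^2=j/(\sqrt{\varepsilon_0}k)$ in (3.1). The expected number of solutions is at most $(2\sqrt{\varepsilon_0}Bk/M)^{j/2}\le2^{-j}$. The sum over $j>L$ is $o(1)$.

*Medium $j$.* Let $\sqrt{\varepsilon_0}\,k/4<j\le M/64$, and let $O$ be the number of checks where $z$ is odd. Condition (2) requires half of the odd checks in each block to be noisy. This has probability at most $2^O256^{-O/2}=8^{-O}$. Placing the edges one at a time gives
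$$\mathbb E\,8^{-O}\le(1/8+8j/M)^j\le4^{-j}.$$
With $x=1/2$ in (3.1), the expected number of solutions is at most $2^{-j}e^{\varepsilon_0k}$. The sum over this range is $o(1)$.

*Large $j$.* Let $j>M/64$. Fourier expansion gives
$$\mathbb E\,8^{-O}=\sum_{i}\tbinom Mi(9/16)^{M-i}(7/16)^i(1-2i/M)^j .$$
This decreases along even $j$, so it is at most $4^{2-M/64}$. A site of core degree $d$ has $\mathbb E|\ker H_v|\le1+2^{d-r+1}$, so its expected nullity is at most $(d-r)_++2$. By the law of large numbers, whp at most $2^{3\nu^3k}$ vectors satisfy (1). Since $M\sim\nu^4k$, the union bound is $o(1)$.

Hence the outcomes determine the labels whp. ∎

### 3.4 Proof of part (b)

Let the *skeleton* consist of the graph, the set of active sites, the set of live edges and the labels of the non-live edges. It determines which sites are regular. Let $\mathcal L$ be the set of core edges that meet an irregular site or lie on a cycle of length at most $L$.

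By Markov's inequality, a site is irregular with probability at most $3\varepsilon$. Sites on the same side have independent edge sets, and short cycles contain $o(N)$ edges whp. Cauchy–Schwarz and the law of large numbers give $|\mathcal L|\le5\sqrt\varepsilon\mu N\le N/B$ whp.

All outcomes can be simulated from the skeleton, the columns, the bits on $\mathcal L$, and the values
$$H_vx_v\quad(v\text{ active}),\qquad \xi_c+\sum_{\text{core }g\text{ at }c}x_g\quad(c\text{ in an active block}).\tag{3.2}$$
Indeed, first draw the non-core bits. At an inactive or irregular site all edge labels are now known, so its other labels can be drawn from their conditional law. At an active regular site, draw the reference label, and also $\xi$ if it is a variable site. This determines $w$ and $f$. Draw the padding from $U(w,f)$, and give the tests of Lemma 3.1 outcome $0$.

**Planting a secret.** Draw $z_v$ uniformly from $\ker H_v$, and draw a uniform $s\in\mathbb F_2^k$. Write $x_v=x_v^0+s_vz_v$. Then $x^0$ is uniform and independent of $(s,z,H,\xi)$ and the skeleton. The first values in (3.2) equal $H_vx^0_v$. Given $x^0$, the second are equivalent to
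$$\xi_c+\sum_{g\text{ at }c,\ z_g=1}s_{v(g)}.\tag{3.3}$$

Call this joint law $D$. Define $D'$ by three changes: the $z_g$ are independent fair bits, $H_v$ is uniform among all binary matrices with $H_vz_v=0$, and the $\xi_c$ are independent Bernoulli($1/256$). Since $|\ker H_v|\ge2^{d-r}$,
$$\frac{dD}{dD'}\le(1-2^{-r})^{-\#\text{core edges}}\cdot2^{\,r\,\#\{v:\,z_v=0\}}\cdot(B+1)^{M/B}.\tag{3.4}$$
Under $D$ we have $\mathbb P(z_v=0)\le\mathbb P(d<r+\nu^3/2)+2^{-\nu^3/2}\le e^{-c\nu}$.

**Sampling from $D'$.** Under $D'$, each equation (3.3) has a Poisson number of indices with mean $(1+o(1))\nu/2$. The indices are independent and uniform.

Take a noisy 3-XOR instance with $C=\nu^6$. In one half of it, pair equations having the same first index and add each pair. At most $k$ equations stay unpaired, and the sums have four independent uniform indices. Every $j\in[6,\nu]$ is a sum of threes and fours. We thus obtain an equation with $j$ indices from at most $j$ fresh equations. Its noise rate is at most $\nu/C$, and we add noise to make it exactly $1/256$. The supply suffices because $\nu M=O(\nu^5k)$.

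For checks with $j\notin[6,\nu]$, draw the indices and guess (3.3). Also guess the bits on $\mathcal L$. The remaining edges, the columns and $x^0$ can be drawn without knowing $s$.

Whp under $D$, the number of guessed bits plus the binary logarithm of (3.4) is at most
$$O\big(\mu e^{-c\nu}+\nu^4\log B/B\big)k=O(\nu^{-6a-1}\log\nu)\,k\le\delta k/2,\qquad \delta=\nu^{-6a}.$$

Suppose an algorithm recovers $\pm\sigma$ with probability bounded below for infinitely many $n$. The pool fixes the sign. From $x$ and $x^0$ we read off $s_v$ whenever $z_v\ne0$, which gives more than 99% of the secret.

The number $k$ is random. On an instance of size $k$, we guess $n=\Theta(k)$, draw the active sites, and stop unless exactly $k$ variable sites are active. For infinitely many $k$ this costs only a polynomial factor. The success probability is then at least $2^{-\delta k/2}/\mathrm{poly}(k)$, and the running time is $2^{cn}\mathrm{poly}(n)$. For small $c$ this contradicts Hypothesis X. ∎

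## 4 Proof of Theorem 2.2

If $\omega(\partial S)$ stays bounded along a subsequence, the laws of $A$ under $\sigma$ and $\sigma^S$ have Hellinger affinity bounded below. Exact recovery is then impossible. From now on assume $\lambda\to\infty$. Call $S$ *small* if $\omega(\partial S)\le(\log n)^{5/4}$.

### 4.1 Preliminaries

Suppose a partition has $\kappa$ parts, and every nontrivial union of parts has cut weight at least $\lambda'$. Add each hyperedge $e$ at rate $\omega_e$. While $j\geq2$ parts remain, mergers occur at rate at least $j\lambda'/m$. So the number $\kappa'$ of parts after time $\delta$ satisfies the stochastic bound
$$\kappa'-1\ \preceq\ \mathrm{Bin}(\kappa-1,\ e^{-\delta\lambda'/m}).\tag{4.1}$$

The next lemma is a form of cut projection counting [19].

**Lemma 4.1.** *Let $X$ be a set of $N$ nodes and $W\ge\lambda$. The number of traces $S\cap X$ with $\omega(\partial S)\le W$ is at most*
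$$4\sum_{j\le 2m^2W/\lambda}\binom Nj\ \le\ \exp\big(C(N+W)\lambda^{-1}\log\lambda\big).$$
*In particular, there are $\exp(O((\log n)^{9/4}))$ small sets.*

*Proof.* Give each pair $ij$ weight $\sum_{e\ni i,j}\omega_e$. This graph has edge connectivity at least $\lambda$. By the Tutte–Nash-Williams theorem, some random spanning tree contains each pair with probability at most $2/\lambda$ times its weight. A set $S$ as above cuts at most $m^2W/\lambda$ tree edges with probability at least $1/2$.

Choose one $S$ for each trace. Some tree has this property for half of the chosen sets. In depth-first order, their traces change sign at most $2m^2W/\lambda$ times. This gives the first bound. The second follows from $\sum_{j\le J}\binom Nj\le\lambda^J(1+1/\lambda)^N$. ∎

**Lemma 4.2.** *Let $\alpha$ be diffuse, and let $|c_e|\le C\alpha_e$ be deterministic. The following hold whp.*

*(i) For all small $S,S'$ and $x\in\{\sigma,\sigma^S\}$,*
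$$\Big|\sum_{e\in\partial S\cap\partial S'}c_e(\mathbb 1_e(x)-2^{1-m})\Big|\le\frac{\omega(\partial S)}{\sqrt{\log n}}.$$

*(ii) For all $i\ne j$,*
$$\Big|\sum_{e\ni i,j}\alpha_e(2^{m-1}\mathbb 1_e(\sigma)-1)-\sigma_i\sigma_j\alpha(\{i,j\})\Big|\le\frac{\alpha(\{i,j\})}{\log n}.$$

*Proof.* Put $M=(\log n)^{3m}$ and $W=\omega(\partial S)$. Each $e\in\partial S$ containing $i,j$ contains a third node $l$ such that $\{i,l\}$ or $\{j,l\}$ is cut by $S$. Apply diffuseness to that cut pair and sum over $l$. This gives $\sum_{e\in\partial S,\,e\ni i,j}\alpha_e\le CW/M$.

So the sum in (i) is a centered polynomial in $\sigma$ of degree at most $m$. Its Fourier coefficients are $O(W/M)$, with absolute sum $O(W)$, so its variance is $O(W^2/M)$. By hypercontractivity, it exceeds $u$ standard deviations with probability at most $Ce^{-cu^{2/m}}$. Thus (i) fails for given $S,S'$ with probability at most $C\exp(-c(\log n)^{3-1/m})$. Take a union bound using Lemma 4.1.

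For (ii), condition on $\sigma_i,\sigma_j$. The difference is centered with variance $O(\alpha(\{i,j\})^2/M)$, and the same tail bound applies. ∎

**Lemma 4.3.** *Let $X$ have independent coordinates with finite ranges. Obtain $X'$ from $X$ by independent kernels satisfying $K_e(x,\cdot)\ge\tau\,\mathrm{Law}(X_e')$, where $0<\tau<1$. For $0\le g\le1$ and $u>0$,*
$$\mathbb P\big(\mathbb E[g(X')\mid X]\le u\big)\le u^{\tau/2}/\mathbb Eg(X').$$

*Proof.* Let $T$ resample each coordinate from $\mathrm{Law}(X'_e)$ with probability $\tau$. Reverse hypercontractivity [20, Corollary 1.11] states that $\|Tg\|_{r}\ge\|g\|_{r'}$ when $r<r'<1$ and $1-\tau\le(1-r')/(1-r)$. Taking $r'=-r=\tau/2$ gives $\mathbb E(Tg)^{-\tau/2}\le1/\mathbb Eg$.

We can write $K=\widetilde KT$, where the kernel $\widetilde K$ sends $\mathrm{Law}(X)$ to $\mathrm{Law}(X')$. Jensen's inequality gives $\mathbb E(Kg)^{-\tau/2}\le1/\mathbb Eg$. Now apply Markov's inequality. ∎

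### 4.2 The lower bound

Fix $\delta>0$ with $s_n>1+2\delta$.

**Step 1: a random cut with small overlaps.** Let $X\sim\mathbb G_{1+\delta}$. If $X$ meets every small cut, then by (4.1) adding $\mathbb G_\delta$ connects it whp. So $X$ misses some small cut with probability at least $1/3$.

Let $S(X)$ be a lightest missed cut. Since $\sum_{W\ge\lambda}W^{-2}\to0$, there is an integer $W\ge\lambda$ for which the event
$$\mathcal E=\{S(X)\text{ is small},\ W-1<\omega(\partial S(X))\le W\}$$
has probability at least $W^{-2}$. Let $\pi$ be the law of $S(X)$ given $\mathcal E$.

Fix $S$ in the support of $\pi$, and put $F_X=\partial S\cap\partial S(X)$. As $X\cap F_X=\emptyset$,
$$\mathbb E_{S'\sim\pi}\,e^{(1+\delta)\omega(\partial S\cap\partial S')}\le W^2\sum_{X\in\mathcal E}\ \sum_{F\subseteq F_X}\mathbb P(\mathbb G_{1+\delta}=X\cup F).$$
We count as in [21]. Given $X''=X\cup F$, the set $F$ is determined by the trace of $S(X)$ on the nodes of $X''\cap\partial S$. By Lemma 4.1,
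$$\mathbb E_{S'\sim\pi}\,e^{(1+\delta)\omega(\partial S\cap\partial S')}\le W^2\,\mathbb E\,e^{o(1)(|\mathbb G_{1+\delta}\cap\partial S|+W)}=e^{o(W)}.\tag{4.2}$$

**Step 2: tilting.** Let $P_e^1,P_e^0$ be the laws of $A_e$ when $\mathbb 1_e(\sigma)=1,0$. For $t\in\{0,1\}$, put
$$L_e^t=\log(P_e^t/P_e^{1-t}),\qquad\psi_e^t(\beta)=\log\mathbb E_{P_e^t}e^{-\beta L_e^t},\qquad Q_e^t=e^{-\beta L_e^t-\psi_e^t}P_e^t .$$
The function $\Psi_e=\psi_e^0+\psi_e^1$ is symmetric about $1/2$. It satisfies $\Psi_e(1/2)=-2a_e$ and $\Psi_e''\asymp\alpha_e$ on $[0,1]$. Hence, for fixed $\beta$ slightly above $1/2$,
$$\sum_t\mathbb E_{Q_e^t}L_e^t=-\Psi'_e\le-c\alpha_e,\qquad \sum_t\mathrm{KL}(Q_e^t\|P_e^t)=\beta\Psi'_e-\Psi_e\le2(1+\delta)a_e.\tag{4.3}$$

Fix $\sigma$ satisfying Lemma 4.2(i) for the four arrays of means and divergences in (4.3). Let $P$ be the law of $A$ given $\sigma$, and drop the superscript $t=\mathbb 1_e(\sigma)$. Put
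$$D(S)=\{e:\mathbb 1_e(\sigma)\ne\mathbb 1_e(\sigma^S)\},\qquad L(S)=\sum_{e\in D(S)}L_e.$$
Thus $L(S)$ is the log-likelihood ratio of $\sigma$ against $\sigma^S$. On $\partial S$, the indicator of $D(S)$ is $\mathbb 1_e(\sigma)+\mathbb 1_e(\sigma^S)$.

Let $Q_S$ use $Q_e$ on $D(S)$ and $P_e$ elsewhere, and let $Q=\mathbb E_{S\sim\pi}Q_S$. Let $E$ be the event that some $S$ in the support of $\pi$ has $L(S)\le-2c_1W$ and at most $C_1W$ revealed hyperedges in $\partial S$. By (4.3), Lemma 4.2(i) and Chebyshev's inequality, $Q(E)\to1$ for suitable constants $c_1,C_1$.

**Step 3: change of measure.** Let $r_e=Q_e/P_e$. Under $Q_S$, the conditional mean of $dQ/dP$ given the data on $D(S)$ is
$$\mathbb E_{S'\sim\pi}\prod_{e\in D(S)\cap D(S')}r_e .\tag{4.4}$$
By (4.3) and Lemma 4.2(i), the logarithm of the product has mean at most $(1+\delta)\omega(\partial S\cap\partial S')+o(W)$.

Its random part is $-\beta\sum L_e$, and $L_e$ vanishes on missing hyperedges. Let $R$ be the number of revealed hyperedges in $\partial S$, so $\mathbb ER=O(W)$. By symmetrization and Lemma 4.1, the largest deviation from the mean over all $S'$ has expectation at most
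$$C\,\mathbb E\sqrt{R\,(R+W)\lambda^{-1}\log\lambda}=o(W).$$
By (4.2), the quantity (4.4) is therefore at most $e^{o(W)}$ whp. Markov's inequality gives $dQ/dP\le e^{o(W)}$ whp under $Q$. Hence $P(E)\ge e^{-o(W)}$.

**Step 4: amplification.** Resample each entry of $A$ from $P_e$ with a small constant probability $\tau$. Suppose $A\in E$ with witness $S$. The expected number of changed entries in $\partial S$ is $O(\tau W)$. So after resampling, $L(S)\le-c_1W$ except with probability $e^{-cW}$.

Let $g$ indicate that no $S$ has $L(S)\le-c_1W$. Lemma 4.3 gives
$$\mathbb E_Pg\le e^{-c\tau W/2}/P(E)\to0.$$
Thus whp the posterior probability of $\pm\sigma$ is at most $e^{-c_1W}$, and every estimator succeeds with probability $o(1)$. ∎

## 5 Proof of Theorem 2.3

### 5.1 Splitting and stability

**Lemma 5.1.** *Let $Z(s)=\sum e^{-s\omega(\partial S)}$, summed over unordered cuts. Then $Z(1-\delta)\to0$.*

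*Proof.* Let $\kappa_s$ count the components of $\mathbb G_s$, so that $1+Z(s)=\mathbb E2^{\kappa_s-1}$. Put $s=1-4\delta$. Suppose $f$ decreases by an amount in $[0,\log(1+\delta)]$ whenever a hyperedge is added. We claim that
$$\mathbb E e^{f(\mathbb G_{s+\delta})}\cdot\mathbb Ee^{-f(\mathbb G_s)}\le1.$$
For a single hyperedge and a decrease of $\log y$, this reduces to $y\le(e^{(s+\delta)\omega_e}-1)/(e^{s\omega_e}-1)$, which holds by convexity. The general case follows by induction: apply the single-hyperedge case to $-\log\mathbb E[e^{-f(\mathbb G_s)}\mid\text{first coordinate}]$.

Take $f=(\kappa-1)\log y$ with $y=(1+\delta)^{1/m}$. Since $\mathbb G_s$ is connected with probability at least $1/2$, we get $\mathbb Ey^{\kappa_{s+\delta}-1}\le2$. By (4.1),
$$1+Z(s+2\delta)\le\mathbb E(1+e^{-\delta\lambda/m})^{\kappa_{s+\delta}-1}\le2.$$
Hence $Z(s+3\delta)\le e^{-\delta\lambda}$. ∎

The next lemma is a form of cloning [22].

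**Lemma 5.2.** *Let $q<q'<p'<p$, $0<\tau<1$ and $J\ge1$. There are $q''<p''$ such that $A$ can be converted into $J+1$ samples that are independent given $\sigma$. One has parameters $(p',q',(1-\tau)\alpha)$, and the others have parameters $(p'',q'',\tau\alpha/J)$.*

*Proof.* The set of samples in which $e$ should be revealed is nonempty with probability at most $\alpha_e$. So we can draw it to be empty whenever $A_e=*$. Given this set, let $Q_1,Q_0$ be the desired joint laws of the statuses.

If $p'',q''$ are close to $1/2$, then $\frac{1-p}{1-q}\le Q_1/Q_0\le\frac pq$. Sample from $\frac{(1-q)Q_1-(1-p)Q_0}{p-q}$ if $A_e=1$, and from $\frac{pQ_0-qQ_1}{p-q}$ if $A_e=0$. ∎

Choose $p',q',\tau$ so that each $a_e$ shrinks by a factor no smaller than $1-\delta/4$. The first sample is the *main sample*. Take $J=\binom m2+1$. One of the weak samples is the *reserve*, and the rest are used for *validation*.

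Put $w_{ij}=\alpha(\{i,j\})$. Let $N_{ij}$ count the revealed main hyperedges containing $i$ and $j$. Write $w(S)$ and $N(S)$ for the sums over pairs cut by $S$, so $w(S)\asymp\omega(\partial S)$. Let $\Lambda(x)$ be the main log-likelihood. Each revealed hyperedge changes $\Lambda$ by at most a constant $b$.

For some constant $\gamma>0$, whp
$$\Lambda(\sigma)-\Lambda(\sigma^S)\ge\gamma w(S)\ \text{ for all small }S,\qquad N(S)\le w(S)/\gamma\ \text{ for all }S,\tag{5.1}$$
$$\#\{S:\ w(S)<\gamma x\}\le e^{x/2}\ \text{ for all }x>0.\tag{5.2}$$
Indeed, fix $\sigma$ satisfying Lemma 4.2 with $c_e=a_e$. For small $S$, the Chernoff bound with exponent $1/2$ gives
$$\mathbb P\big(\Lambda(\sigma)-\Lambda(\sigma^S)\le\delta\omega(\partial S)\big)\le e^{-(1-\delta)\omega(\partial S)}.$$
Also $\mathbb P(N(S)>C\omega(\partial S))\le e^{-\omega(\partial S)}$ for large $C$. Lemma 5.1 now gives (5.1) and (5.2). We condition on $\sigma$ and the main sample from here on.

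**Pair matrices.** Given $\binom m2$ weak samples, assign a different one to each pair inside $e$. Rescale each revealed status affinely, and count a missing one as zero, so that the term has mean $\alpha_e(2^{m-1}\mathbb 1_e(\sigma)-1)$. Summing over $e\ni i,j$ gives an entry $Y_{ij}$.

**One stage.** Suppose there are $k$ groups whose internal relative labels are known. Call the groups *vertices*, let $s$ be their true signs, and put $\ell=\log k$. Add up $w$, $N$ and the sign-corrected $Y$ between groups. The entries $Y_{ij}$ are independent sums of bounded independent terms. By Lemma 4.2(ii),
$$|s_is_j\mathbb EY_{ij}-w_{ij}|\le w_{ij}/\ell,\qquad \mathrm{Var}\,Y_{ij}\le Cw_{ij}.\tag{5.3}$$

We will choose two vertices without looking at the reserve or validation samples, and find their relative sign with error probability $O(k^{-2})$.

A large constant $K$ is fixed in Lemma 5.4. If the total weight exceeds $2Kk\ell$, scale $w$ and $Y$ down so that it equals $2Kk\ell$. This preserves (5.3). Until Case 1 of Section 5.5 has been treated, weights are the scaled ones unless stated otherwise.

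### 5.2 Predicting most edges

We use self-avoiding paths and color coding, as in [23, 24]. The path length is chosen by a minimality argument, in the spirit of [25].

**Lemma 5.3.** *From $w$ alone, one can find in randomized polynomial time a set of edges of total weight less than $k\ell^{0.9}$ with the following property. For every other edge $ij$, there is a polynomial-time estimator of $s_is_j$ from $Y$ with error probability $O(\ell^{-0.05})$.*

*Proof.* Put $d=\ell^{0.9}$. It suffices to find one such edge in any subgraph of weight at least $kd$, since we may remove it and repeat. An edge of weight at least $\ell^{0.1}/2$ will do, by Chebyshev's inequality. So assume there is none.

Reduce the total weight to lie in $[kd,2kd]$. Split the vertices into at most $5k$ copies of degree at most $2d$. Repeatedly delete copies of degree less than $d/10$. A nonempty graph with degrees in $[d/10,2d]$ remains.

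Let $S_t(i,j)$ be the sum, over self-avoiding $t$-edge paths from $i$ to $j$, of the product of the weights. Let $X_t(i,j)$ be the same sum with $Y$ in place of $w$. Put
$$\rho=\ell^{0.85},\qquad \epsilon=\ell^{-0.75},\qquad f(t)=\epsilon\rho^t/t^2 .$$

Let $\Sigma_t=\sum_{i,j}S_t(i,j)$, with $\Sigma_0$ the number of vertices. As long as $S_j\le f(j)$ everywhere for $1\le j\le t$, extending paths by one edge gives, inductively,
$$\Sigma_{t+1}\ge\tfrac d{10}\Sigma_t-\sum_{j=1}^t2d\,f(j)\Sigma_{t-j}\ge\tfrac d{20}\Sigma_t .$$
Since then $\Sigma_t\le25k^2f(t)$, this must stop at some $t=O(\ell/\log\ell)$. Color coding approximates all the $S_t$ within a factor $1.1$ in polynomial time, with failure probability $n^{-10}$. So we can find $2\le T\le\ell$ and $i,j$ with $S_T(i,j)\ge f(T)/2$, while $S_t\le f(t)$ everywhere for $t<T$.

We claim that for $2\le t\le T$ and all endpoints,
$$\mathrm{Var}\,X_t\le C\ell^{-1/4}f(t)S_t.\tag{5.4}$$
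Fix a path $P$, and sum over paths $P'$ sharing an edge with it. Split $P'$ into $g$ maximal runs, alternately shared and unshared. Since $\mathbb EY_e^2\le\ell^{0.1}w_e$, a shared run of length $j$ contributes an extra factor at most $(\epsilon\rho)^j\le f(j)$. An unshared run with given endpoints contributes at most $f(j)$ in total.

There are at most $(g-1)/2$ interior shared runs, each with at most $4\ell$ placements on $P$. Summing $\prod f(j_i)$ over run lengths gives at most $f(t)(C\epsilon)^{g-1}$. So the terms with $g\ge2$ total at most
$$f(t)\sum_{g\ge2}(C\epsilon\sqrt\ell)^{g-1}=O(\ell^{-1/4})f(t).$$
The term $P'=P$ is $O(\epsilon)f(t)$, and the errors in (5.3) cost a factor $(1+1/\ell)^{2t}=O(1)$. This proves (5.4).

Since $i$ has degree at most $2d$, we can find a neighbor $i'$ with $S_{T-1}(i',j)\ge c\ell^{-0.05}f(T-1)$. Both $X_T(i,j)$ and $X_{T-1}(i',j)$ then have relative variance $O(\ell^{-0.05})$. This follows from (5.4), or from (5.3) for a path of length one. The sign of their product estimates $s_is_{i'}$.

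Finally, the unbiased color-coding estimate of $X_t$ from one coloring has second moment at most $e^{t+1}\mathbb EX_t^2$. Averaging over $e^{t+1}\ell=O(k\ell)$ colorings therefore suffices. ∎

Delete the exceptional edges, and call the others *predictable*. A majority vote over $J'$ independent pair matrices reduces the error probability to $\ell^{-J'/50}$.

### 5.3 Validation

Give each vertex mass $\nu_i=\ell+\sum_jw_{ij}$, so the total mass is $O(k\ell)$. For a subgraph $H$, let $w_H(S)$ be the cut weight within $H$. Call $H$ *expanding* if
$$w_H(S)\ge\ell^{-4}\min(\nu(S),\nu(H\setminus S))\quad\text{for all }S\subseteq H.$$

**Lemma 5.4.** *There is a constant $K$ with the following property for every fixed $D$. Let $H$ be an expanding subgraph of predictable edges. Take at most $\ell^D$ pairs $(X,X')$ of disjoint vertex sets, each with minimum separating cut at least $K\ell$ in $H$. In polynomial time one can compute $x\in\{\pm1\}^H$ such that, with probability $1-O(k^{-3})$, the error set $\{i:x_i\ne s_i\}$ separates none of these pairs.*

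*Proof.* For each pair, build a flow of value $K\ell/2$ along shortest augmenting paths. At all times, each separating cut $S$ has residual capacity at least $w_H(S)/2$. So its unsaturated edges have weight at least $w_H(S)/4$. By expansion, breadth-first search reaches $X'$ in $O(\ell^5)$ steps. Likewise, $H$ has diameter $O(\ell^5)$.

Let $c_e\in[0,1]$ be the largest fraction of the capacity of edge $e$ used by any of the flows. Then $\sum c_ew_e\le\ell^{D+7}$. Define
$$\mathrm{err}(x)=\sum_{e=ij}c_ew_e\mathbb 1[x_ix_j\ne s_is_j].$$
It suffices to find $x$ with $\mathrm{err}(x)<K\ell/2$.

Replace each reserve entry, with probability $1/2$, by a fresh draw from its non-monochromatic law. By Lemma 5.2, convert the result into $J'=50(D+13)+1$ pair matrices. Multiply the majority predictions along a breadth-first tree of $H$. The resulting $x$ has $\mathbb E\,\mathrm{err}(x)\le1/2$, so $\mathrm{err}(x)\le1$ with probability at least $1/2$.

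The replacement kernel satisfies Lemma 4.3 with a constant that does not depend on $D$ or $K$. So there is $C_1$, also independent of them, for which $k^{C_1}$ repetitions on the same reserve produce some $x^*$ with $\mathrm{err}(x^*)\le1$, with probability $1-O(k^{-3})$. This step parallels the blowing-up argument of [26].

Choose the candidate maximizing $\Phi(x)=\sum_{e=ij}c_eY_ex_ix_j$, where $Y$ is the validation matrix. By Bernstein's inequality, with probability $1-k^{-3}$ all candidates satisfy
$$|\Phi(s)-\Phi(x)-2\,\mathrm{err}(x)|\le\mathrm{err}(x)+C_2\ell .$$
Here $C_2$ depends only on $C_1$ and the validation parameters. The maximizer then has $\mathrm{err}(x)\le3+2C_2\ell$. Take $K=4C_2+1$. ∎

### 5.4 Decomposition

Let $\eta>0$ be a small constant, chosen last, and put $R'=4K/\eta$. Call a vertex *weak* if it lies in a set $S$ of at most $R'$ vertices with unscaled $w(S)<\gamma\ell$. By (5.2), there are at most $R'\sqrt k$ weak vertices. They are joined to the others by weight at most $\gamma\ell\sqrt k$.

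Start with two *pieces*, the weak vertices and the rest. Edges between pieces are always deleted. Let $\mathrm{dam}(S)$ be the sum over $i\in S$ of the deleted weight at $i$, and put $\mu(S)=\mathrm{dam}(S)+\eta\ell|S|$. Apply the following rules while possible.

1. If Cheeger's algorithm does not certify that a piece $H$ is expanding, split along its cut. This cut has weight at most $2\ell^{-2}\min(\nu(S),\nu(H\setminus S))$.
2. If a piece has a cut of weight less than $K\ell$ with $\mu>4K\ell$ on both sides, split along it.

Rule 2 is checked by computing minimum cuts between sets of at most $R'+1$ vertices.

Rule 1 deletes weight $O(k)$, since each vertex is on the lighter side $O(\ell)$ times. The number of uses of Rule 2 is at most the number of inclusion-minimal sides it creates. These sides are disjoint, and each has $\mu>4K\ell$. So the total deleted weight $X$ satisfies $X\le o(k\ell)+(2X+\eta k\ell)/4$. Hence
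$$X\le\eta k\ell.\tag{5.5}$$

A *pocket* is a subset $S$ of a piece $H$ with $w_H(S)<K\ell$ and $\mu(S)\le4K\ell$. It has $|S|\le R'$ and $w(S)\le5K\ell$. Every cut of weight less than $K\ell$ in a piece has a pocket as one side.

### 5.5 Merging two vertices

**Case 1: two vertices of a piece have minimum separating cut at least $K\ell$.** Lemma 5.4 gives their relative sign.

If Case 1 fails, repeated splitting shows that each piece $H$ has weight at most $K\ell|H|$. With (5.5), the total weight is less than $2Kk\ell$, so no scaling took place. A vertex in a pocket $S$ has degree at most $(|S|+5)K\ell$. Hence any bounded set of such vertices is small, and (5.1) applies to it.

**Case 2: some pocket $A$ of non-weak vertices has $|A|\ge R$.** The constant $R$ is defined below and does not depend on $\eta$. We find a pair on which all plausible boundary conditions agree, as in the recursive cut algorithm of [27].

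Let $\Lambda_A$ be the part of $\Lambda$ from hyperedges inside $A$. Put $\beta(S)=\sum_{i\in S,\,j\notin A}N_{ij}$, so $\beta(A)\le5K\ell/\gamma$. Call $y\in\{\pm1\}^A$ *admissible* if
$$\Lambda_A(y)-\Lambda_A(y^S)+b\beta(S)\ge\gamma w(S)\quad\text{for all nonempty }S\subseteq A.$$
The true labeling is admissible by (5.1). Suppose two admissible labelings differ exactly on $S\neq\emptyset$. Adding their inequalities gives $b\beta(S)\ge\gamma w(S)\ge\gamma^2\ell$. Therefore
$$w(S)\le C\ell\quad\text{and}\quad\beta(S)\ge c\,\beta(A),\tag{5.6}$$
with constants independent of $\eta$.

Let $\mathcal F$ be the family of difference sets from one admissible labeling. Any $j$ members divide $A$ into atoms of total cut weight $O(j\ell)$. Each nonempty atom has cut weight at least $\gamma\ell$, so there are $O(j)$ atoms. If $\mathcal F$ shattered $2^j$ points, some $j$ members would create $2^j$ atoms. So $\mathcal F$ has bounded VC dimension $V$.

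By (5.6), some sample of $O(\log|\mathcal F|)$ points drawn from $\beta/\beta(A)$ distinguishes all members of $\mathcal F$. The Sauer–Shelah lemma gives $|\mathcal F|\le(1+C\log|\mathcal F|)^V$. Thus $|\mathcal F|\le M_0$ for a constant $M_0$ independent of $\eta$.

Put $R=2^{M_0}+1$. Then two vertices of $A$ lie in exactly the same members of $\mathcal F$. Their relative sign is the same in all admissible labelings, and enumeration finds it without error.

**Case 3: every pocket of non-weak vertices has fewer than $R$ vertices.** We consider only pieces of non-weak vertices. Any two vertices of a piece are separated by a pocket. So at most one vertex of the piece, its *hub*, lies in no pocket. Every other vertex $i$ has $N(\{i\})\le\Delta\ell$, where $\Delta=(R+5)K/\gamma$.

Put $\vartheta=\gamma^2/(5bR^2)$. *Link* two non-hub vertices of the same piece if $N_{ij}\ge\vartheta\ell$. Let $B(u)$ be the ball of radius $2R$ around $u$ in the link graph. Its size is at most $\Delta'=(1+\Delta/\vartheta)^{2R}$. Call a non-hub vertex $u$ *clean* if each vertex of $B(u)$ has $N$-weight at most $\vartheta\ell$ to the outside of its piece.

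By (5.1) and (5.5), at most $2\eta\Delta'k/(\gamma\vartheta)$ non-hub vertices are not clean. At most $2\eta k/\gamma$ pieces have ten or fewer vertices. Choose $\eta$ so that both bounds are at most $k/10$ and $R'\ge\max(2R,10)$. Then there are at most $k/5$ pieces and more than $k/2$ clean vertices. So some piece $H$ contains two clean vertices $u,v$.

Let $U=B(u)\cup B(v)$. Let $Z$ consist of $U$, the hub of $H$ if there is one, and the vertices of $H$ sharing a revealed main hyperedge with $U$. Then $|Z|=O(\ell)$.

Apply Lemma 5.4, with $D=2R+1$, to all pairs of disjoint subsets of $Z$ each of which has $R$ elements or is the hub alone. No pocket contains such a subset, so the cut condition holds. It follows that, for one choice of the global sign of $s$, the output $x$ differs from $s$ on fewer than $R$ vertices of $Z$, none of them the hub.

Call $y\in\{\pm1\}^Z$ a *candidate* if it differs from $x$ on fewer than $R$ vertices and not at the hub. Let $\Lambda_U$ be the part of $\Lambda$ from hyperedges that meet $U$ and lie in $H$. Call $y$ *stable* if flipping at most $2R$ vertices of $U$ never increases $\Lambda_U$. For nonempty $T\subseteq U$ with $|T|\le2R$, cleanliness and (5.1) give
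$$\Lambda_U(s)-\Lambda_U(s^T)\ge\gamma^2\ell-2Rb\vartheta\ell>0.$$
So $s$ is a stable candidate.

Suppose a candidate $y$ is wrong at $u$. Its error set $S$ has fewer than $2R$ vertices and avoids the hub. Let $T$ be the link component of $u$ within $S$, so $T\subseteq B(u)$. At most $R^2\vartheta\ell$ revealed hyperedges meet both $T$ and $S\setminus T$. Hence
$$\Lambda_U(y^T)-\Lambda_U(y)\ge\gamma^2\ell-2Rb\vartheta\ell-2R^2b\vartheta\ell>0,$$
and $y$ is not stable. The same argument applies to $v$. So any stable candidate gives $s_us_v$ correctly.

### 5.6 Conclusion of the proof

Consider the ideal process that always merges the chosen pair with its true relative sign. In all three cases, the choice of pair and the inputs to Lemma 5.4 depend only on $\alpha$, $\sigma$, the main sample and auxiliary randomness. So the reserve and validation samples keep their laws at every stage of this process, although they are reused.

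Algorithm 1 agrees with the ideal process until its first error. Put $k_1=\min(\log n,\sqrt\lambda)$. The probability of an error in Step 2 is at most $o(1)+\sum_{k>k_1}O(k^{-2})=o(1)$.

In Step 3, maximize $\sum Y_{ij}x_ix_j$ for the validation matrix over the at most $2^{k_1}\le n$ sign vectors. By Bernstein's inequality, this fails with probability at most $2^{k_1}e^{-c\lambda}=o(1)$. There are fewer than $n$ stages, and each takes polynomial time. ∎
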